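\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Sparse System Identification under Colored Gaussian Input: A Near-Oracle Convex Combination for Piecewise Monotone Spectra and a Statistical Query Barrier for General Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparsity aware adaptive filter should learn a system with $K$ active taps out of $L$ at a cost that scales with $K$, whatever the color of the input. This paper studies how far an efficient filter can meet this goal on a tapped delay line with stationary Gaussian input and white Gaussian noise. No independence assumption is made. First, suppose that the input spectrum consists of $p$ monotone pieces, with spectral lines allowed at their ends. A polynomial-time convex combination of subband zero-attracting filters then has cumulative excess error $O(Kp^4\alpha^{-2}\log^{12}\Gamma)$, with probability $1-\alpha$, on any given interval on which the system is constant. Here the input, noiseless output and noise powers are at most one, and $\Gamma$ bounds $L$, the number of samples and the $l_1$ norm of the system. The filter is not told $K$, $p$, the spectrum or the change times. The bound does not involve the eigenvalue spread, and it covers band-limited, tonal and long-memory inputs. Second, for filters in the statistical query model, a restriction on the spectrum is necessary. We construct known spectra for which every such filter with polynomially many queries needs more than $K^{3/2}$ samples, while exhaustive search needs $K^{1+o(1)}$. The exponent $3/2$ can be replaced by any constant, unless the real Waring rank of the $n\times n$ determinant grows as $n^{\Omega(n)}$.
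\end{abstract}

\section{Introduction}
Echo paths and multipath channels are long, but few of their taps are active. Proportionate updates \cite{pnlms} and zero attractors \cite{zalms,zaapa} were designed to exploit this. In practice the number of active taps is unknown and changes with time, and the input is strongly correlated. Gogineni and Chakraborty \cite{gc} addressed both difficulties by combining the affine projection algorithm (APA) with its zero-attracting version, in the framework of \cite{comb}. Their closed form expressions are for white input and use the independence assumption. Robustness against color is supported by simulations with a first-order autoregressive input. This leaves a basic question: for which input spectra can an efficient filter retain the full benefit of sparsity?

Compressed sensing gives partial answers. For white input, the data matrix has the restricted isometry property \cite{kmr}. For independent regressors with a known dependency graph of small treewidth, such as autoregressive vectors, a preconditioned Lasso is nearly optimal at every condition number \cite{kkmr}. For an arbitrary design and a \emph{random} support, about $K^4$ samples suffice \cite{cms}. None of these results covers an arbitrary sparse system driven through a delay line by, for example, a band-limited signal. In the other direction, there is evidence that efficient sparse regression can require $K^2$ samples \cite{bdt,latents}. Those hard instances rely on an unknown covariance matrix that is not Toeplitz, so they do not arise from a stationary input.

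In this paper, we prove a result in each direction. Theorem~\ref{th:main} shows that one efficient filter has excess error linear in $K$, up to logarithms, for every Gaussian input whose spectrum has a bounded number of monotone pieces. No parametric model is assumed, and the spectrum may vanish on intervals, be unbounded or contain lines. Theorem~\ref{th:low} shows that, in the statistical query model, such a guarantee cannot hold for all spectra, even if the spectrum is known. Its proof turns cancellation identities for sums of exponentials into hard stationary inputs. Thus the obstacle to exploiting sparsity is the number of oscillations of the spectrum, and not its dynamic range. We are not aware of an earlier guarantee of this kind for nonparametric spectra, or of an earlier such lower bound for a stationary input.

The algorithm is built from known ingredients: subband adaptation \cite{gv}, smooth windows as used for sparse Fourier problems without a frequency gap \cite{ckps,cai}, thresholding with a decreasing threshold \cite{xz}, and online prediction methods \cite{vovk,hw,dgs}. The lower bound follows the statistical query method of \cite{fel} and the hidden direction idea of \cite{dks}.

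\section{Problem Formulation and Proposed Algorithm}
An unknown system with $L$ taps produces
\begin{equation}
d(n)=\bu^T(n)\bw_{opt}(n)+\epsilon(n),\qquad 1\le n\le T,
\end{equation}
where $\bu(n)=[u(n),\dots,u(n-L+1)]^T$ and the sequence $\bw_{opt}(n)$ is deterministic. The filter computes an output $y(n)$ from $\bu(1),\dots,\bu(n)$ and $d(1),\dots,d(n-1)$. Its \emph{a priori} error is $e_a(n)=\bu^T(n)\bw_{opt}(n)-y(n)$. The filter is given a number $\Gamma\ge\max(L,T,2)$, which we may assume to exceed a large absolute constant.

\subsection{Assumptions and Definitions}
\begin{enumerate}
\item[A1)] The input is real, zero mean, stationary and Gaussian, with variance at most $1$. There are $p\ge1$ points of the frequency circle $\mathbb R/\mathbb Z$ such that, on each open arc between them, the spectral measure has a monotone density. The $p$ points may carry atoms.
\item[A2)] The noise is white and Gaussian, with zero mean and variance at most $1$, and is independent of the input.
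\item[A3)] On a fixed interval $I=(t_0,t_1]\subseteq(0,T]$, $\bw_{opt}(n)$ equals a vector $\bw$ with at most $K$ nonzero taps, $1\le K\le L$. It satisfies $\|\bw\|_1\le\Gamma$ and $\E[(\bu^T(n)\bw)^2]\le1$.
\end{enumerate}
We use the following conventions.
\begin{enumerate}
\item[a)] $C$ and $c$ are positive absolute constants, and $\eta=10^{-3}$. We put $\Lambda=\lceil A\log\Gamma\rceil$ for a large absolute constant $A$, and $Y=2\sqrt\Lambda$.
\item[b)] A quantity is \emph{negligible} if its modulus is at most $\Gamma^Ce^{-\Lambda/2}$, with $C$ independent of $A$. This property survives multiplication by fixed powers of $\Gamma$.
\item[c)] A sequence $h$ has transform $H(\omega)=\sum_th(t)e^{-2\pi it\omega}$. For an arc $J$, $aJ$ is the arc with the same center and length $a|J|$.
\item[d)] The filter adds independent white Gaussian dither of variance $\tau=\Gamma^{-10}$ to its own copy of the input. Until the end of Section~III, the scalar signal $u$ denotes this copy, $\nu$ its spectral measure and $S\ge\tau$ its density. The monotone pieces are unchanged, and $\nu$ has mass at most $2$. Except with negligible probability, $|u(t)|\le\Gamma$ at all times used, and on $I$,
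\begin{equation}\label{eq:dither}
|(\bw*u)(n)-\bu^T(n)\bw|\le\Gamma^{-3},\qquad |d(n)|\le Y,\qquad|\bu^T(n)\bw|\le Y.
\end{equation}
\end{enumerate}

\subsection{The Filter Bank}
All arcs used in the filter bank have length at least $1/\Gamma$. Define the window
\[
\kappa_\ell(t)=e^{-\pi t^2\ell^2/\Lambda}\,1\{|t|\le\Lambda/\ell\}.
\]
Consider a partition of the circle into dyadic arcs of length at most $1/128$, in which neighboring lengths differ by a factor of at most two. For an endpoint $x$, let $\ell_x$ be the smaller adjacent length. The band filter of $J=[x,y)$ is
\begin{equation}
g_J(0)=|J|,\qquad g_J(t)=\frac{e^{2\pi ity}\kappa_{\ell_y}(t)-e^{2\pi itx}\kappa_{\ell_x}(t)}{2\pi it}\quad(t\ne0).
\end{equation}

Next let $J$ be any arc with center $\omega_J$ whose length $\ell\le1/16$ is a power of two. Its decimation factor is $b=b_J=1/(8\ell)$. Let $H^\circ(x)$ equal $1$ for $|x|\le2$, $\cos(\pi(|x|-2)/8)$ for $2\le|x|\le6$, and $0$ otherwise. The interpolator $h_J$ is the inverse transform of $H^\circ((\omega-\omega_J)/\ell)$, multiplied by $\kappa_\ell$. We write $\psi_{J,k}(t)=h_J(t-kb)$.

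\begin{lemma}\label{lem:bank}
\begin{enumerate}
\item[(i)] $\sum_Jg_J$ is the unit impulse, and $g_J(t)=0$ for $|t|>16\Lambda b$. Also $|G_J|\le2$, and $G_J$ is negligible outside $2J$. If all arcs have equal length, then $G_J\ge1/3$ on the closure of $J$.
\item[(ii)] $h_J(t)=0$ for $|t|>8\Lambda b$, and $|H_J|\le2$. The function $H_J-1$ is negligible on $2J$, and $H_J$ is negligible outside $14J$. Moreover $\sum_{j=0}^{b-1}|H_J(\omega+j/b)|^2=1+O(\Lambda^{-1/2})$.
\item[(iii)] Let $v$ have length and entries bounded by $\Gamma^C$, and let its transform be negligible outside $2J$. Then $v-\sum_kb\,v(kb)\psi_{J,k}$ has negligible $l_1$ norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to a negligible error, multiplication by $\kappa_\ell$ convolves the transform with the law of a centered Gaussian variable $X_\ell$ of variance $\ell^2/(2\pi\Lambda)$. The probability that $|X_\ell|>\ell/2$ is negligible.

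In (i), the sum telescopes. The indicator of $J$ is a constant plus the difference of two sawtooth functions, with jumps at $x$ and $y$, and $G_J$ is obtained by smoothing each of them. Smoothing preserves the linear parts. At distance $a$ from the endpoint $x$, it moves the value by $\Pr(X_{\ell_x}>a)$ towards the other side of the jump, up to a negligible error. This gives (i).

Part (ii) holds because $H^\circ$ is Lipschitz and $\sum_jH^\circ(x+8j)^2=1$.

In (iii), the sum has transform $H_J(\omega)\sum_{j=0}^{b-1}V(\omega+j/b)$. The term $j=0$ differs negligibly from $V(\omega)$. The other terms are negligible, since the shifted copies of $2J$ lie outside the interior of $14J$.
\end{proof}

Applying (iii) to $g_J*\bw$ gives
\begin{equation}\label{eq:exp}
g_J*\bw=\sum_k\theta_{J,k}\psi_{J,k}+\text{negligible},\qquad\theta_{J,k}=b\,(g_J*\bw)(kb),
\end{equation}
where $-16\Lambda\le k\le L/b+16\Lambda$. Each active tap affects at most $32\Lambda+1$ coefficients. Hence $\theta_J$ has at most $s=33K\Lambda$ nonzero entries, however narrow the band and however close the taps.

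\subsection{The Component Filters and Their Combination}
Let $N\le T$ be a power of two. Let $Q$ be the largest power of two not exceeding $N/(C_1\Lambda)$, where $C_1$ is a large constant. There is one component $(N,\ell_0)$ for each power of two $\ell_0\in[1/Q,1/128]$. It works on the blocks $(jN,(j+1)N]$. It outputs zero on the first block, and for each later block it trains on the preceding one.

Shift time so that the training block is $(-N,0]$ and the prediction block is $(0,N]$. Let $\mathcal M=(-3N/4,-N/4]$. For large $C_1$, the filter lengths in Lemma~\ref{lem:bank} ensure that Steps 1--3 use only inputs already observed and outputs from the training block.

\emph{Step 1 (input powers).} Divide the circle into $Q$ equal arcs, called cells. For each cell $c$, compute
\[
P_c=\frac{2}{N\|g_c\|^2}\sum_{t\in\mathcal M}|(g_c*u)(t)|^2.
\]
Mark the first cell and scan the others in order. Mark a cell when its power differs from that of the last marked cell by a factor larger than $1+\eta$.

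\emph{Step 2 (band selection).} Start with $128$ equal arcs. Keep halving any arc $J$ such that $|J|>\ell_0$ and $33J$ contains a marked cell. The resulting arcs are the bands. A band is \emph{clear} if $33J$ contains no marked cell. The other bands have length $\ell_0$ and are called \emph{narrow}.

Neighboring lengths differ by a factor of at most two. Indeed, if $J$ had a neighbor $J'$ with $|J'|\le|J|/4$, then $J$ would be clear. The parent $J''$ of $J'$ would satisfy $33J''\subset33J$, so it would not have been halved.

\emph{Step 3 (zero attraction).} For each clear band, let $P_J$ be the power of its first cell and let $m=N/(2b)=4N|J|$. For the $m$ indices $j$ with $jb\in\mathcal M$, and for $k$ as in \eqref{eq:exp}, put
\begin{equation}\label{eq:Z}
Z_{jk}=\frac{(h_J*u)((j-k)b)}{\sqrt{mP_J/b}},\qquad \tilde d_j=\frac{(g_J*d)(jb)}{\sqrt{mP_J/b}}.
\end{equation}
Starting from $\theta^{(0)}=0$, run $3\Lambda$ iterations of
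\begin{equation}\label{eq:za}
\theta^{(l+1)}=\mathrm{soft}_{\rho_l}\big(\theta^{(l)}+Z^*(\tilde d-Z\theta^{(l)})\big),\qquad \rho_l=\max(2^{-l}e^\Lambda,\rho_*),\qquad\rho_*=20\sqrt{\frac{\Lambda}{mP_J}}.
\end{equation}
Here $\mathrm{soft}_\rho$ reduces the modulus of each entry by $\rho$, stopping at zero. Call the result $\hat\theta_J$.

\emph{Step 4 (causal output).} Let $\psi^+_{J,k}$ be the restriction of $\psi_{J,k}$ to $t\ge0$. It equals $\psi_{J,k}$ when $k\ge8\Lambda$. On the prediction block, form a feature vector $\phi(n)$ from the real and imaginary parts of
\begin{enumerate}
\item[(F1)] the single signal $\sum_{J\text{ clear}}\sum_{k\ge8\Lambda}\hat\theta_{J,k}(\psi_{J,k}*u)(n)$;
\item[(F2)] the signals $(\psi^+_{J,k}*u)(n)$, for all bands and $-16\Lambda\le k<8\Lambda$;
\item[(F3)] for each narrow band, those time functions $\psi_{8J,k}(n)$ that are not identically zero on the block.
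\end{enumerate}
All features are available at time $n$. The component output is the regularized least squares prediction
\begin{equation}\label{eq:vaw}
\phi^T(n)\Big(e^{-\Lambda}\mathbf I+\sum_{t=1}^n\phi(t)\phi^T(t)\Big)^{-1}\sum_{t=1}^{n-1}\phi(t)d(t),
\end{equation}
clipped to $[-Y,Y]$.

Add one component whose output is always zero. This gives $n_c\le\Lambda^2$ outputs $y_j(n)$. The combined output is $y(n)=\sum_j\lambda_j(n)y_j(n)$. The mixing parameters start at $1/n_c$ and follow the fixed share rule \cite{hw},
\begin{equation}\label{eq:mix}
\lambda_j(n+1)=\frac1{\Gamma n_c}+\Big(1-\frac1\Gamma\Big)\frac{\lambda_j(n)e^{-(d(n)-y_j(n))^2/(8Y^2)}}{\sum_l\lambda_l(n)e^{-(d(n)-y_l(n))^2/(8Y^2)}}.
\end{equation}
The whole algorithm uses a number of arithmetic operations polynomial in $L$, $T$ and $\log\Gamma$.

\section{Performance Analysis of the Combination}
\begin{theorem}\label{th:main}
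Under A1)--A3), for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\sum_{n\in I}e_a^2(n)\le C\,K\,p^4\,\alpha^{-2}\log^{12}\Gamma.
\end{equation}
\end{theorem}
The left side has mean at most $C\Gamma\Lambda$. By Markov's inequality, we may therefore assume $p\le\Gamma$ and $\alpha\ge1/\Gamma$. For a large constant $C_2$, let $m_*$ be the least power of two with
\begin{equation}\label{eq:mstar}
m_*\ge C_2Kp^3\Lambda^8\alpha^{-2}.
\end{equation}
In the next three subsections, we fix $N\ge128m_*$ and study one prediction block of the component $(N,m_*/N)$, whose training block lies in $I$.

\subsection{Analysis of the Band Selection}
Cut the circle at the $p$ points of A1) and at the points where $S$ crosses a level $\tau(1+\eta/10)^j\le2\Gamma^2$, $j\ge0$. By monotonicity, there are at most $Cp\Lambda$ cuts. Between consecutive cuts, either $S$ varies by a factor of at most $1+\eta/10$, or $S\ge\Gamma^2$. In the second case the arc has length at most $2\Gamma^{-2}<1/Q$.

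Call a cell $c$ \emph{regular} if the closure of $3c$ contains no cut. Then $S$ varies by a factor of at most $1+\eta/10$ on $3c$. At most $Cp\Lambda$ cells are irregular.

\begin{lemma}\label{lem:sel}
Except with probability $\alpha/(2\Lambda)$ plus a negligible term, the following hold.
\begin{enumerate}
\item[(i)] For each regular cell, $|P_c/S_c-1|\le\eta/5$, where $S_c$ is the density at its center.
\item[(ii)] For each irregular cell, $\nu(c)\le MP_c/Q$, where $M=Cp^2\Lambda^4\alpha^{-2}$.
\item[(iii)] There are at most $Cp\Lambda^2$ bands, of which at most $Cp\Lambda$ are narrow.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bank}(i), $\|g_c\|^2$ is of order $1/Q$. Also $\E P_c=\int|G_c|^2d\nu/\|g_c\|^2$.

For a regular cell, this mean is within relative error $\eta/9$ of $S_c$. The Gaussian vector $X=((g_c*u)(t))_{t\in\mathcal M}$ has covariance $\Sigma$ with $\|\Sigma\|\le CS_c$ and $\tr\Sigma\ge cNS_c/Q$. The Hanson--Wright inequality \cite{rv} gives, for $0<\delta<1$,
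\[
\Pr\big(|\|X\|^2-\tr\Sigma|>\delta\tr\Sigma\big)\le2\exp(-c\delta^2\tr\Sigma/\|\Sigma\|).
\]
Since $N/Q\ge C_1\Lambda$, part (i) follows.

For any cell, $\E P_c\ge cQ\nu(c)$. Write $P_c/\E P_c=\sum_ja_j\xi_j^2$, with independent standard Gaussian $\xi_j$, $a_j\ge0$ and $\sum_j a_j=1$. Chernoff's bound gives
\[
\Pr(P_c\le\delta\,\E P_c)\le e^{1/2}\prod_j(1+a_j/\delta)^{-1/2}\le\sqrt{e\delta}.
\]
Taking $\delta=(\alpha/(Cp\Lambda^2))^2$ and summing over the irregular cells proves (ii).

By (i), the stretch from one marked cell to the next, both included, contains an irregular cell. Otherwise their powers would differ by a factor less than $1+\eta$. Hence at most $Cp\Lambda$ cells are marked. At each scale, a marked cell lies in $33J$ for at most $33$ dyadic arcs $J$. This proves (iii).
\end{proof}

\subsection{Convergence Analysis of the Zero-Attracting Stage}
A clear band may still contain lines or notches that Step~1 cannot resolve. The next lemma shows that they are harmless.

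\begin{lemma}\label{lem:rip}
On the event of Lemma~\ref{lem:sel}, except with negligible probability, every clear band satisfies
\begin{equation}\label{eq:rip}
\big|\|Zv\|^2-\|v\|^2\big|\le\|v\|^2/20\quad\text{for all $4s$-sparse complex $v$}.
\end{equation}
The same holds when $(j-k)b$ in \eqref{eq:Z} is replaced by $(j-k)b+r$, for every integer $0\le r\le2N$.
\end{lemma}
\begin{proof}
The bands depend on the data, so we first consider a deterministic family. Call a dyadic arc $J$ with $m_*/N\le|J|\le1/128$ \emph{flat} if there is a number $P$ such that $|S/P-1|\le3\eta$ on the regular cells of $33J$, and $\nu(c)\le2MP/Q$ on its irregular cells. Fix one such $P$ for each flat arc.

On the event of Lemma~\ref{lem:sel}, each clear band is flat, because the powers in $33J$ agree within a factor $(1+\eta)^2$. By \eqref{eq:mstar}, $J$ contains a regular cell, so $|P_J/P-1|\le7\eta$. It is therefore enough to fix a flat arc and a shift, to normalize $Z$ by $P$, and to prove \eqref{eq:rip} with $8\eta$ in place of $1/20$. A union bound then finishes the proof. By stationarity, take $r=0$.

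Let $U$ be the union of the regular cells of $33J$. Use the spectral representation of $u$ to split $z(j)=\sqrt{b/P}\,(h_J*u)(jb)$ as $z_1+z_2$, the contributions of $U$ and of its complement. Let $z_3$ be obtained by the same filtering, scaling and decimation from an independent complex Gaussian process with spectral density $P$ off $U$ and zero on $U$. Then
\[
z=z_0+z',\qquad z_0=z_1+z_3,\qquad z'=z_2-z_3,
\]
and correspondingly $Z=Z_0+Z'$. By Lemma~\ref{lem:bank}(ii), the spectral density of $z_0$ lies in $[1-4\eta,1+4\eta]$, while
\[
\E|z'(j)|^2\le Cp\Lambda Mb/Q\le Cp\Lambda^2M/m_*.
\]
Except with negligible probability, all entries used satisfy $|z'(j)|^2\le Cp\Lambda^3M/m_*$. Thus, by \eqref{eq:mstar}, every $4s$-sparse $v$ satisfies
\begin{equation}\label{eq:pert}
\|Z'v\|^2\le\max_j|z'(j)|^2\|v\|_1^2\le\frac{Csp\Lambda^3M}{m_*}\|v\|^2\le\eta^2\|v\|^2.
\end{equation}

For $Z_0$ we use \cite[Theorem 3.1]{kmr}. Let $\mathcal A$ be a set of complex matrices with Frobenius radius $d_F$, operator norm radius $d_2$ and Talagrand functional $\gamma_2$ in the operator norm. For a standard Gaussian vector $\xi$,
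\[
\sup_{V\in\mathcal A}\big|\|V\xi\|^2-\E\|V\xi\|^2\big|\le C\big(\gamma_2(\gamma_2+d_F)+d_Fd_2\big)+x
\]
except with probability $2\exp(-c\min\{x^2d_2^{-2}(\gamma_2+d_F)^{-2},\,xd_2^{-2}\})$. We also use the entropy estimate of \cite[Section 4]{kmr}. If $\mathcal F$ is the unnormalized Fourier matrix of size $n'$, then the $s'$-sparse vectors in the unit ball of $\mathbb C^{n'}$ have $\gamma_2$ functional at most $C\sqrt{s'}\log s'\log n'$ in the norm $\|\mathcal F\cdot\|_\infty$, for $s'\ge2$.

Write the $n'\le\Gamma^2$ consecutive entries of $z_0$ that occur in $Z_0$ as $B\xi$, where $\|B\|^2\le1+4\eta$. The vector $\sqrt m\,Z_0v$ consists of $m$ entries of the cyclic convolution of $B\xi$ with the zero-padded $v$. Hence $Z_0v=V_v\xi$, where $V_v$ is linear in $v$ and $\|V_v\|\le2\|\mathcal Fv\|_\infty/\sqrt m$. For $4s$-sparse unit vectors, we obtain
\[
\big|\E\|Z_0v\|^2-1\big|\le4\eta,\qquad d_F\le2,\qquad d_2\le C\sqrt{s/m},\qquad\gamma_2\le C\Lambda^2\sqrt{s/m}.
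\]
Since $m\ge m_*$, the deviation from the mean is at most $\eta$, except with negligible probability. Together with \eqref{eq:pert}, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:za}
On the events above, except with negligible probability, every clear band satisfies
\begin{equation}\label{eq:band}
\sum_{n=1}^N\Big|\sum_{k\ge8\Lambda}(\hat\theta_{J,k}-\theta_{J,k})(\psi_{J,k}*u)(n)\Big|^2\le CK\Lambda^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $\theta=\theta_J$ and $\tilde d=Z\theta+\zeta$. By \eqref{eq:dither} and \eqref{eq:exp}, $\sqrt{mP_J/b}\,\zeta_j=(g_J*\epsilon)(jb)+O(\Gamma^{-2})$. The decimated noise has spectral density at most $5/b$. Given the input, its contribution to an entry of $Z^*\zeta$ is therefore Gaussian with variance at most $6/(mP_J)$. The remainder contributes at most $(mP_J)^{-1/2}$. So $\|Z^*\zeta\|_\infty\le\rho_*/2$, except with negligible probability.

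We show by induction that $\theta^{(l)}$ has at most $s$ nonzero entries outside the support of $\theta$, and that $\|\theta^{(l)}-\theta\|\le5\sqrt s\rho_l$. This is true for $l=0$. The argument of the threshold in \eqref{eq:za} is
\[
\theta+v+Z^*\zeta,\qquad v=(\mathbf I-Z^*Z)(\theta^{(l)}-\theta).
\]
By \eqref{eq:rip}, any $2s$ entries of $v$ have norm at most $\sqrt s\rho_l/4$. An entry outside the support survives only if $|v_k|>\rho_l/2$, so fewer than $s$ such entries survive. The new error is at most $|v_k|$ at these entries, and at most $|v_k|+3\rho_l/2$ on the support. Its norm is at most $2\sqrt s\rho_l\le4\sqrt s\rho_{l+1}$, which completes the induction.

After $3\Lambda$ iterations, $\rho_l=\rho_*$. Thus $\hat\theta_J-\theta$ is $2s$-sparse, with squared norm at most $Cs\Lambda/(mP_J)$. Split the prediction block into $2b$ progressions of length $m$ and step $b$. By the shifted version of \eqref{eq:rip}, the left side of \eqref{eq:band} is at most
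\[
2b\cdot\frac{mP_J}{b}\cdot\frac{21}{20}\|\hat\theta_J-\theta\|^2\le Cs\Lambda.\qedhere
\]
\end{proof}
The band power $P_J$ cancels in the last line. This is why the dynamic range of the spectrum does not enter the result.

\subsection{Excess Error Analysis of a Component Filter}
We construct a good fixed combination $y^\circ(n)=\beta^T\phi(n)$ of the features. Sum \eqref{eq:exp} over all bands and restrict both sides to $t\ge0$. Since $\bw$ is causal,
\begin{equation}\label{eq:causal}
\bw=\sum_J\sum_{k<8\Lambda}\theta_{J,k}\psi_{J,k}^++\sum_J\sum_{k\ge8\Lambda}\theta_{J,k}\psi_{J,k}+\text{negligible}.
\end{equation}
The output of the first sum is a combination of the features (F2). In the second sum, we replace the output of the clear bands by (F1).

For a narrow band, the output of the second sum is $h_J*v$, where $v(t)=\sum_{k\ge8\Lambda}\theta_{J,k}u(t-kb)$. Truncating $v$ to $|t|\le2N$ does not change this output on the block. The transform of $h_J*v$ is then negligible outside $14J\subset2(8J)$. By Lemma~\ref{lem:bank}(iii), this output is a combination of the features (F3), up to a negligible error.

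Let $y^\circ$ be the real part of the sum of these combinations, and put $e^\circ(n)=\bu^T(n)\bw-y^\circ(n)$. Then $y^\circ$ depends only on the input, the dither and the noise in the training block. On the events above, Lemma~\ref{lem:za}, \eqref{eq:dither} and the Cauchy--Schwarz inequality over the bands give
\begin{equation}\label{eq:comp}
\sum_n e^\circ(n)^2\le C(p\Lambda^2)^2K\Lambda^2=CKp^2\Lambda^6.
\end{equation}
Here and in the rest of this subsection, sums run over the part of the block that lies in $I$.

Each narrow band supplies $O(m_*+\Lambda)$ features (F3), so the number of features is $n_f\le Cp\Lambda m_*$. Both $\|\beta\|$ and $X=\max_n\|\phi(n)\|_\infty$ are at most $\Gamma^C$. By \cite[Theorem 1]{vovk}, for arbitrary sequences with $|d(n)|\le Y$ and every $\beta$, the squared loss of \eqref{eq:vaw} is at most
\[
\sum_n(d(n)-\beta^T\phi(n))^2+e^{-\Lambda}\|\beta\|^2+n_fY^2\log(1+NX^2e^\Lambda).
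\]
Clipping does not increase the loss. The component output $y_j$ therefore satisfies
\begin{equation}\label{eq:reg}
\sum_n(d-y_j)^2\le\sum_n(d-y^\circ)^2+Cp\Lambda^3m_*.
\end{equation}

\subsection{Excess Error Analysis of the Combined Filter}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t(N)$ be the least multiple of $N$ that is at least $t_0+N$, and let $N_0=128m_*$. We compare the combination with the following sequence of components, stopped at time $t_1$.

On $(t_0,t(N_0)]$, use the zero component and put $y^\circ=0$. This contributes at most $2N_0Y^2$ to $\sum e^\circ(n)^2$. For $N=N_0,2N_0,\dots$, use the component $(N,m_*/N)$ on $(t(N),t(2N)]$. Each such stretch consists of one or two blocks whose training blocks lie in $I$. At most $\Lambda$ blocks are used. So \eqref{eq:comp} and \eqref{eq:reg} hold for all of them, except with probability $\alpha/2$ plus a negligible term.

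For $|d|\le Y$, the function $y\mapsto e^{-(d-y)^2/(8Y^2)}$ is concave on $[-Y,Y]$. Hence $e^{-(d(n)-y(n))^2/(8Y^2)}$ is at least the denominator in \eqref{eq:mix}. Every mixing parameter is always at least $1/(\Gamma n_c)$. Telescoping \eqref{eq:mix} along a stretch shows that the loss of $y$ exceeds that of the chosen component by at most $8Y^2(\log(\Gamma n_c)+2)$. Summing over the stretches and using \eqref{eq:reg},
\[
\sum_I(d-y)^2\le\sum_I(d-y^\circ)^2+Cp\Lambda^4m_*.
\]
Since $d-y=e_a+\epsilon$ and $d-y^\circ=e^\circ+\epsilon$, this reads
\begin{equation}\label{eq:last}
\sum_Ie_a^2\le\sum_I(e^\circ)^2+2\sum_Ie^\circ\epsilon-2\sum_Ie_a\epsilon+Cp\Lambda^4m_*.
\end{equation}

Condition on the entire input and dither. Then $e_a(n)$ and $e^\circ(n)$ depend only on the noise before time $n$. For any such sequence $v$, the process $\exp(\frac12\sum v\epsilon-\frac18\sum v^2)$ is a supermartingale. Thus $2\sum_Iv\epsilon\le\frac12\sum_Iv^2+4\Lambda$, except with probability $e^{-\Lambda}$. Apply this in \eqref{eq:last} with $v=e^\circ$ and $v=-e_a$. We obtain
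\[
\sum_Ie_a^2\le3\sum_I(e^\circ)^2+Cp\Lambda^4m_*\le CKp^4\Lambda^{12}\alpha^{-2}.
\]
For large $A$, the negligible failure probabilities add up to less than $1/(2\Gamma)\le\alpha/2$.
\end{proof}

\section{Behavior for Various Sparsity Levels and Input Spectra}
In this section, $\alpha$ is fixed and $\widetilde O$ hides powers of $\log\Gamma$.

\subsubsection{Non-Sparse Systems}
For bounded $p$ and $K=L$, the excess error averaged over $n$ samples is $\widetilde O(L/n)$. This is the order associated with full least squares.

\subsubsection{Semi-Sparse and Sparse Systems}
For smaller $K$, the same filter gives $\widetilde O(K/n)$, the order associated with an oracle that knows the active taps. No separation between taps and no minimum tap size is needed. Theorem~\ref{th:main} assumes nothing about the system before time $t_0$. So the bound applies afresh after each change, with the new value of $K$.

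\subsubsection{Colored Inputs}
A1) allows band-limited and multiband inputs, power-law spectra and finitely many Gaussian tones. It also includes every ARMA input with both orders at most $r\ge1$, with $p\le4r$. This is because the numerator of the derivative of its spectrum is a trigonometric polynomial of degree at most $2r$. The bound stays $\widetilde O(K/n)$ whenever $p=\widetilde O(1)$.

\section{A Lower Bound for General Input Spectra}
We now ask whether the dependence on $p$ can be removed. Symbols other than $u$, $d$, $\bw$, $K$ and $L$ are local to this section.

\subsection{Statistical Query Filters}
The input constructed below has $n_0$ independent, identically distributed polyphase components, and all active taps lie at multiples of $n_0$. Put $\bx(n)=[u(n),u(n-n_0),\dots,u(n-L)]^T$, with covariance $\bR$, and identify $\bw$ with its subvector at these delays. The pairs $(\bx(n),d(n))$, $1\le n\le n_0$, are then independent and identically distributed. They contain everything observed up to time $n_0$.

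A \emph{statistical query filter} of sample size $n<n_0$ uses the data only through averages \cite{fel}. It adaptively chooses functions $\varphi(\bx,d)\in[0,1]$. For each one it receives $\mu=\E\varphi$, up to an adversarial error of size at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$. It finally returns any predictor $y(\bx)$, whose excess mean square error (EMSE) is $\E[(y(\bx)-\bw^T\bx)^2]$. Computation between queries is unrestricted. The model describes block gradient methods with arbitrary attractors, gain matrices and transforms, provided that they tolerate errors of the size of the sampling fluctuation.

For an entire function $F$ on $\mathbb C^r$ with $|F(z)|\le Ce^{C\|z\|}$, and a real standard Gaussian vector $g$, define
\begin{equation}
\mathcal BF(z)=\E F(z+g),\qquad q_\kappa(F)=\sup_{z\in\mathbb C^r}\frac{|\mathcal BF(z)|^2e^{-\kappa\|z\|^2}}{\E|F(g)|^2}.
\end{equation}
The map $\mathcal B$ is the Bargmann transform \cite{barg}. Call an exponent $\gamma>0$ \emph{admissible} if there are $\kappa\in(0,1)$, $K_0\ge2$ and a nonzero sum
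\[
F(y)=\sum_{b=1}^{K_0}c_be^{i\lambda_b^Ty},\qquad c_b\in\mathbb R,\quad\lambda_b\in\mathbb Q^r,
\]
such that $q_\kappa(F)<K_0^{-\gamma}$.

\begin{theorem}\label{th:low}
Let $\gamma$ be admissible. For every large integer $t$, put $K=K_0^t$. There exist a length $L$ with $\log L=O(t^6\log t)$, a stationary Gaussian input of unit variance, and a set $\mathcal W$ of $K$-sparse systems with $\|\bw\|_1\le L$ and output power $1/2$, with the following property.

Let the noise variance be $1/2$, and let $\bw$ be uniform on $\mathcal W$. Consider any statistical query filter that knows the spectrum and $\mathcal W$, has sample size $n\le K^\gamma$, and makes at most $L^{\sqrt t}$ queries. For some valid answers to its queries, its EMSE exceeds $1/8$ with probability $1-o(1)$.
\end{theorem}
For comparison, least squares over all supports of size $K$ attains any fixed EMSE with $O(K\log L)=K^{1+o(1)}$ independent samples \cite{kkmr}.

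Let $W_n$ be the real Waring rank of the $n\times n$ determinant, that is, the least number of terms in an identity $\det y=\sum_bc_b(\lambda_b^Ty)^n$ with real data.

\begin{lemma}\label{lem:adm}
The exponent $3/2$ is admissible. So is every positive $\gamma<n\log n/\log(nW_n+1)$, for each $n\ge2$. In particular, every exponent is admissible unless $W_n\ge n^{cn}$ for some $c>0$ and all large $n$.
\end{lemma}
\begin{proof}
By dominated convergence, $q_\kappa$ is continuous under locally uniform convergence to a nonzero limit, provided a common bound $Ce^{C\|z\|}$ holds. In particular, real frequencies can be perturbed to rational ones.

Let $v_1,\dots,v_5\in\mathbb R^4$ be the vertices of a regular simplex, with $\sum v_b=0$ and $\sum v_bv_b^T=\mathbf I$. As $\delta\to0$,
\[
2\delta^{-2}\sum_{b=1}^5\big(1-e^{i\delta v_b^Ty}\big)-4\ \longrightarrow\ y^Ty-4.
\]
This is a form of the border rank identity of Coppersmith and Winograd \cite{cw}. The left side has six exponential terms. The limit has mean square $8$ and transform $z^Tz$, so its value of $q_\kappa$ is $1/(2e^2\kappa^2)$. Since $2e^2>14.77>6^{3/2}$, the first claim follows for $\kappa$ near $1$.

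Similarly, a Waring decomposition gives
\[
\sum_bc_b\Big(\frac{e^{i\delta\lambda_b^Ty}-1}{\delta}\Big)^n\ \longrightarrow\ i^n\det y,
\]
with at most $nW_n+1$ exponential terms on the left. The determinant is multilinear in the entries, so it equals its own transform. Its mean square is $n!$. Hadamard's inequality gives $|\det z|^2\le(\|z\|^2/n)^n$. Hence $q_\kappa\le(\kappa e)^{-n}/n!\le(\kappa n)^{-n}$, and we let $\kappa\to1$.
\end{proof}

The next three subsections prove Theorem~\ref{th:low}. Fix $F$ and $\kappa$, normalize $\E|F(g)|^2=1$, and write $q=q_\kappa(F)$. Constants may now depend on $F$, $\kappa$ and $\gamma$.

\subsection{A Large Family with Small Cross Correlation}
Put $k=rt$ and $m=t^6$. Let $f(y_1,\dots,y_t)=\prod_{j=1}^tF(y_j)$, a sum of $K$ exponentials on $\mathbb R^k$. For a matrix $A\in\{\pm1\}^{k\times m}$, define
\[
f_A(\xi)=f(A\xi),\qquad\xi\sim\mathcal N(0,\mathbf I/m).
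\]
The covariance of $A\xi$ is $\mathbf I+E_A$, where $\tr E_A=0$. For a uniformly random $A$, $\E\|E_A\|_F^2\le k^2/m$. So at least half of all $A$ satisfy
\begin{equation}\label{eq:E}
\|E_A\|_F\le k\sqrt{2/m}=O(t^{-2}).
\end{equation}

Fix such an $A$ and a small constant $\varepsilon>0$. For a uniform sign vector $a$, Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
\[
\E e^{\|Aa\|^2/(8m)}\le\det\big(\mathbf I-AA^T/(4m)\big)^{-1/2}\le2^{k/2}.
\]
Hence, for a uniform $A'$, the matrix $M=AA'^T/m$ satisfies
\begin{equation}\label{eq:M}
\|M\|_F^2\le\varepsilon t
\end{equation}
except with probability $2^{k^2/2}e^{-\varepsilon tm/8}$. Draw $\lceil e^{\varepsilon tm/32}\rceil$ independent matrices conditioned on \eqref{eq:E}. By a union bound, there is a family $\mathcal A$ of this size in which every pair satisfies \eqref{eq:M}.

\begin{lemma}\label{lem:cross}
For large $t$ and distinct $A,A'\in\mathcal A$,
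\[
\E|f_A|^2\ge\tfrac12,\qquad\big|\E f_A\overline{f_{A'}}\big|\le4q^te^{C\sqrt\varepsilon\,t},
\]
where $C$ does not depend on $\varepsilon$.
\end{lemma}
\begin{proof}
The density of $\mathcal N(0,\mathbf I+E_A)$ relative to $\mathcal N(0,\mathbf I)$ is at least $\exp(-\|E_A\|\,\|y\|^2)$. Apply Jensen's inequality under the probability measure $|f|^2d\mathcal N(0,\mathbf I)$. This gives $\E|f_A|^2\ge e^{-Ct\|E_A\|}$, which tends to $1$ by \eqref{eq:E}.

Write $f(y)=\sum_bc_be^{i\lambda_b^Ty}$, now with $K$ terms, and put
\[
B_A(z)=\sum_bc_b\exp\big(i\lambda_b^Tz-\tfrac12\lambda_b^T(\mathbf I+E_A)\lambda_b\big).
\]
Let $G$ be a complex symmetric square root of $E_A$, obtained by orthogonal diagonalization. Then $B_A(z)=\E\,\mathcal Bf(z+Gg)$. The transform factorizes over the $t$ factors, so $|\mathcal Bf(z)|\le q^{t/2}e^{\kappa\|z\|^2/2}$.

With $\kappa'=(1+\kappa)/2$, we have $\kappa\|z+Gg\|^2\le\kappa'\|z\|^2+Cg^T|E_A|g$. Also $\tr|E_A|\to0$ by \eqref{eq:E}. Therefore
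\begin{equation}\label{eq:BA}
|B_A(z)|\le2q^{t/2}e^{\kappa'\|z\|^2/2}.
\end{equation}

Let $M=UDV^T$ be a singular value decomposition, and let $\zeta$ be a standard circular complex Gaussian vector. For real $a,a'$, we have $\E\exp(ia^T\zeta-ia'^T\bar\zeta)=e^{a^Ta'}$. Comparing the two sides term by term gives
\[
\E f_A\overline{f_{A'}}=\E\Big[B_A(UD^{1/2}\zeta)\,\overline{B_{A'}(VD^{1/2}\zeta)}\Big].
\]
By \eqref{eq:E}, $\|D\|\le1+o(1)$, so $\kappa'\|D\|$ stays bounded below $1$. Thus \eqref{eq:BA} yields
\[
\big|\E f_A\overline{f_{A'}}\big|\le4q^t\det(\mathbf I-\kappa'D)^{-1}\le4q^te^{C\tr D}.
\]
Finally, $\tr D\le\sqrt k\,\|M\|_F\le t\sqrt{r\varepsilon}$.
\end{proof}

\subsection{Realization by a Stationary Input}
Let $h$ be a common denominator of the frequencies of $F$. Then
\[
f_A(\xi)=\sum_{b=1}^Kc_be^{ia_b^T\xi/h},\qquad a_b=hA^T\lambda_b\in\mathbb Z^m,\qquad\|a_b\|_\infty\le C_0t,
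\]
for an integer constant $C_0$. There are $e^{\Omega(tm)}$ functions $f_A$, but together they use only $e^{O(m\log t)}$ exponentials. We assign one delay to each exponential.

Put $\varrho(a)=e^{-a^2/(2mh^2)}$, so that $\E e^{ia^T\xi/h}=\prod_j\varrho(a_j)$. Let $B=m^2$ and $\iota=\sum_{|a|\ge B/2}\varrho(a)\le e^{-cm^3}$. With $n_0=\lceil K^\gamma\rceil+1$, define
\begin{equation}
\Phi(\omega)=\frac1{1+\iota}\Big(\iota+\sum_{|a|<B/2}\varrho(a)e^{2\pi ia\omega}\Big),\qquad S(\omega)=\prod_{j=0}^{m-1}\Phi(n_0B^j\omega).
\end{equation}
The untruncated series is a periodized Gaussian density, so $\Phi\ge0$. We take the Riesz product $S$ as the input spectrum, and put $L=n_0B^m$.

Expansions in base $B$ with digits $|a_j|<B/2$ are unique. The input autocorrelation at lag $n_0\sum_ja_jB^j$ is therefore the product of the Fourier coefficients of $\Phi$ at the $a_j$. It differs from $\prod_j\varrho(a_j)$ by at most $m\iota$. The variance is $1$. The autocorrelation vanishes at lags not divisible by $n_0$, so the polyphase components are independent.

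Let $\bw_A$ have coefficient $c_b$ at delay $n_0\sum_j(a_{b,j}+C_0t)B^j<L$, adding coefficients when delays coincide. It has at most $K$ nonzero taps, and $\|\bw_A\|_1\le C^t$. For all $A,A'\in\mathcal A$,
\[
\big|\bw_A^T\bR\bw_{A'}-\E f_A\overline{f_{A'}}\big|\le C^{2t}m\iota.
\]
Rescale each $\bw_A$ to output power $1/2$, and call the resulting set $\mathcal W$. By Lemma~\ref{lem:cross}, the scale factors are at most $2$, so the $l_1$ norms are at most $L$. Since $q<K_0^{-\gamma}$, a small enough $\varepsilon$ gives, for large $t$,
\begin{equation}\label{eq:pack}
|\bw^T\bR\bw'|\le\tfrac18K^{-\gamma}\quad(\bw\ne\bw'),\qquad\log|\mathcal W|\ge ct^7,\qquad\log L=O(t^6\log t).
\end{equation}

\subsection{Excess Mean Square Error of a Statistical Query Filter}
Let $\E_0$ refer to the model in which $d$ is standard Gaussian and independent of $\bx$. Let $\mathcal L_{\bw}$ be the likelihood ratio of the system $\bw$ relative to this model. After whitening $\bx$, the covariance of $(\bx,d)$ under $\bw$ is $\mathbf I+\Delta_{\bw}$, where $\Delta_{\bw}$ has off-diagonal blocks $\bR^{1/2}\bw$ and its transpose. A Gaussian integral gives
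\[
\E_0[\mathcal L_{\bw}\mathcal L_{\bw'}]=\det(\mathbf I-\Delta_{\bw}\Delta_{\bw'})^{-1/2}=\frac1{1-\bw^T\bR\bw'}.
\]
By \eqref{eq:pack}, the functions $\mathcal L_{\bw}-1$ have unit norm, and their pairwise inner products are at most $1/(4n)$.

Answer each query by $\mu_0=\E_0\varphi$ whenever this is valid. Suppose it is invalid for $\bw$, and put $\delta=|\mu-\mu_0|$. Then
\[
\mathrm{Var}_0\varphi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\delta\le2n\delta^2.
\]
Suppose this happens for $J$ systems with the same sign of $\mu-\mu_0$. Applying the Cauchy--Schwarz inequality to $\varphi-\mu_0$ and $\sum(\mathcal L_{\bw}-1)$ gives $J^2/(2n)\le J+J^2/(4n)$. Hence $J\le4n$, and each answer $\mu_0$ is invalid for at most $8n$ systems.

Fix the internal randomness of the filter. For all but $8nL^{\sqrt t}$ systems, it receives the same answers and returns the same predictor. The outputs of two distinct systems are at mean square distance at least $3/4$. So this predictor has EMSE at most $1/8$ for at most one system. The probability of success is thus at most $(8nL^{\sqrt t}+1)/|\mathcal W|$, which tends to zero by \eqref{eq:pack}. This proves Theorem~\ref{th:low}.\hfill$\square$

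\section{Discussion}
The spectrum in Theorem~\ref{th:low} is a trigonometric polynomial of degree less than $L$. It therefore satisfies A1) with $p\le2L$, and the systems satisfy A3) with $\Gamma=L$. So no statistical query filter with polynomially many queries matches the sample requirement implied by \eqref{eq:main} with the factor in $p$ removed.

By Lemma~\ref{lem:adm}, even a statistical query filter with polynomially many queries and $(K\log L)^{O(1)}$ samples for every spectrum would prove $W_n\ge n^{cn}$. The lower bounds on $W_n$ known to us, such as \cite{dt}, are only exponential.

Both results have limits. Theorem~\ref{th:main} assumes a stationary Gaussian input, and measures the cumulative error on the scale of the total output power, not of the noise alone. Its exponents are not optimized, and the filter costs more than the APA. We make no claim about its performance at practical filter lengths. Theorem~\ref{th:low} is unconditional within the statistical query model, but it is not a lower bound for all polynomial-time algorithms.

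\section{Conclusions}
A convex combination of subband zero-attracting filters has been shown to adapt to unknown, piecewise constant sparse systems with cumulative excess error linear in $K$, up to logarithms. This holds for every stationary Gaussian input whose spectrum has a bounded number of monotone pieces, regardless of its eigenvalue spread. For unrestricted spectra, efficient statistical query filters can require more than $K^{3/2}$ samples, even when the spectrum is known.

\end{document}
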